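# Hierarchy and Overlap of Efficient Information Communities in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Marbach's model of information communities for a uniform population on the sphere $S^d$, as $d\to\infty$. We assume that interest in content decays smoothly with distance, that reading is costly enough to keep communities local, and that a one-variable maximization describing a producer's choice of content is nondegenerate. We determine the largest welfare of a Nash equilibrium up to a factor $1+o(1)$. We also determine the limiting distribution of community sizes in every sequence of equilibria that asymptotically attains this welfare. Although the population is homogeneous, the sizes concentrate on an infinite discrete sequence of tiers, and the population share of the small tiers obeys a power law. Up to scale, the limit depends on the model through a single number. If producers adapt their content to their community, then a positive fraction of agents must belong, as consumer or producer, to at least two communities.

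## 1 Introduction

Groups that exchange information come in very different sizes, and they share members. Marbach [8] proposed a game in which such groups form through individual choices. Each agent has a center of interest in a space of topics. Agents decide where to read, where to write, and which topic to write about.

For a circle of topics, Marbach constructed Nash equilibria made of disjoint intervals of equal length. He noted that these equilibria show neither hierarchy nor overlap. He attributed this to the one-dimensional content space and the homogeneous population, and left more general settings open.

We show that raising the dimension is enough. We keep the utilities and the uniform population of [8], replace the circle by $S^d$, and let $d\to\infty$. The game has many equilibria, including one in which nobody participates. We therefore study the equilibria whose welfare is asymptotically maximal. Under the assumptions of Section 3, we obtain three results.

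1. **Welfare.** The maximal welfare is attained by a Nash equilibrium, and we find its asymptotic value, including the constant (Propositions 1 and 4).
2. **Hierarchy.** In every asymptotically efficient sequence of equilibria, the rescaled audience of a random producer converges in distribution. So does the rescaled mass of producers read by a random consumer. Both limits have infinitely many atoms, which accumulate only at zero, and no continuous part (Propositions 3 and 5).
3. **Overlap.** If producers adapt their content, a positive fraction of agents belong to two or more communities (Proposition 6).

Here hierarchy means tiers of sizes, and membership counts both reading and writing.

We assume nothing about the number, shape or position of the communities. The proof first shows that every community that matters is close to a subset of a spherical cap, and computes its mean utility per interaction with error $o(1/d)$. It then reduces the competition among exponentially many communities to two concave optimization problems, one for consumers and one for producers. The tiers are the atoms of their solutions.

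Section 2 reviews earlier work. Sections 3–5 describe the model, and Section 6 states the results. All proofs are in the appendices.

## 2 Related Work

The model is from [8]. Carrington and Marbach [3] found equilibria on the circle that exclude some agents, and Li, Carrington and Marbach [7] studied their stability. A discrete population is treated in [9]. These papers analyze prescribed families of interval communities in one dimension, whereas we optimize over all community structures.

The welfare is a two-sided geometric version of the correlation clustering objective [1], with the added feature that producers choose their content. Our existence proof uses the familiar fact that a welfare maximizer is Nash stable when utilities are symmetric and additive [2]. On the empirical side, overlapping communities are documented in [12], and discrete tiers of group sizes in [16].

One step of the proof bounds how much of the sphere a family of caps can cover. This type of question goes back to Erdős, Few and Rogers [4]. Hoehner and Kur [5] used a Gaussian comparison to show that random placement is asymptotically optimal for $e^{o(\sqrt d)}$ congruent caps in antipodal pairs. Our caps are exponentially many, unequal and not antipodal, so Appendix F proves the estimate that we need. Its Gaussian step is related to Mulgund's comparison theorem for Gaussian maxima [10].

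We borrow two further ideas. Placing centers at random follows Zador's approach to quantization [15]. Proving that an optimal measure is discrete by analyticity follows Smith's work on channel capacity [14].

## 3 Content Production and Consumption

The content space is the unit sphere $S=S^d\subset\mathbb R^{d+1}$ with the angular distance $\angle(x,y)$. For $d=1$ this is the circle of [8]. Agents are identified with their centers of interest and are distributed according to the uniform probability measure $\sigma$. Each agent can both consume and produce. We write $\sigma_d(r)$ for the measure of a cap of angular radius $r$.

An item on topic $x$ written by agent $y$ is relevant with probability $g(\angle(x,y))$. A relevant item interests agent $z$ with probability $f(\angle(x,z))$. Reading an item costs $c$. The functions $f,g$ and the cost $c$ do not depend on $d$. We put $F(t)=f(\arccos t)$.

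### 3.1 Assumptions on $f$, $g$ and $c$

**Assumption 1.** *The functions $f,g:[0,\pi]\to[0,1]$ are continuous. On $(0,\pi)$, the function $f$ is twice continuously differentiable with $f'<0$. The function $g$ is non-increasing, and strictly decreasing where it is positive. Moreover,*
$$g(0)f(\pi/2)<c<g(0)f(0).$$

The upper bound on $c$ says that some content is worth reading. The lower bound says that content orthogonal to a reader's interest is not.

By Appendix A, there is a unique $\theta\in(0,\pi/2)$ with
$$\max_{0\le t\le\theta}\ g(\theta-t)\,F(\cos\theta\cos t)=c.\tag{1}$$

**Assumption 2.** *The maximum in (1) is attained at a single point $t=\varphi$, and $\varphi>0$.*

We say that producers *adapt* if $\varphi<\theta$. Suppose that $g$ is differentiable and strictly concave on its support with $g'(0)=0$, as in [8], and that $\log f$ is concave on $[0,\pi/2]$. Then Assumption 2 holds and producers adapt (Appendix A). An example is $f(r)=e^{-r^2}$ and $g(r)=\max\{0,1-r^2\}$, with any $c\in(e^{-\pi^2/4},1)$.

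### 3.2 Parameters

The main parameter is
$$s=\frac{\tan\varphi}{\tan\theta}\in(0,1].$$
It is less than one exactly when producers adapt. We set $p=1/(1+s)$ and $q=s/(1+s)$.

The remaining constants only fix units. With $g_*=g(\theta-\varphi)$ and $t_*=\cos\theta\cos\varphi$, let
$$\kappa=g_*F'(t_*)\sin(\theta+\varphi)\tan\theta,\qquad 
\chi=\frac{g_*F''(t_*)\sin^2\theta\sin^2\varphi}{2\kappa},\qquad v=e^{\chi}\sigma_d(\theta).$$

## 4 Information Communities

A *community* is a pair of measures $C=(\alpha_C,\beta_C)$. The measure $\alpha_C\le\sigma$ on $S$ describes consumption. The measure $\beta_C$ on $S\times S$ describes the rate at which agents $y$ produce topics $x$, and its $y$-marginal satisfies $\bar\beta_C\le\sigma$.

We write $\alpha_C(y)$ and $\bar\beta_C(y)$ for the densities with respect to $\sigma$. Agent $y$ *belongs* to $C$ if one of them is positive. The consumer mass and the producer mass of $C$ are
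$$A_C=\alpha_C(S),\qquad B_C=\bar\beta_C(S).$$

As in [8], the utilities per unit of consumption and of production are
$$U_C(z)=\int\big[g(\angle(x,y))f(\angle(x,z))-c\big]\,d\beta_C(y,x),$$
$$V_C(y,x)=\int\big[g(\angle(x,y))f(\angle(x,z))-c\big]\,d\alpha_C(z).$$
Consumers and producers receive the same total,
$$w_C=\int U_C\,d\alpha_C=\int V_C\,d\beta_C .$$
We call $C$ *individually rational* if $U_C\ge0$ holds $\alpha_C$-almost everywhere and $V_C\ge0$ holds $\beta_C$-almost everywhere.

## 5 Community Structure and Nash Equilibrium

A *community structure* is a finite or countable family of communities with
$$\sum_C\alpha_C\le\sigma,\qquad\sum_C\bar\beta_C\le\sigma .$$
Thus each agent has one unit of consumption and one unit of production to allocate. Other values of the two budgets in [8] only rescale the utilities.

A structure is a *Nash equilibrium* if almost every agent allocates both budgets, and chooses its topics, so as to maximize its utility given the functions $U_C$ and $V_C$. Budgets may be left unused, so every community in a Nash equilibrium is individually rational.

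The *welfare* of a structure is $W=\sum_Cw_C$. Let $W_d^*$ be its supremum over all structures on $S^d$. A sequence of structures, indexed by $d$, is *asymptotically efficient* if $W/W_d^*\to1$.

## 6 Results

Assumptions 1 and 2 are in force throughout. Limits are taken as $d\to\infty$ unless stated otherwise.

### 6.1 Existence of an Efficient Nash Equilibrium

**Proposition 1.** *For every $d$ there is a Nash equilibrium with welfare $W_d^*$.*

The proof is in Appendix B. In particular, asymptotically efficient sequences of equilibria exist.

### 6.2 Shape of a Community and Its Content

Given a center $m\in S$, let $\hat x(y)$ be the point reached from $y$ by moving a distance $\theta-\varphi$ towards $m$.

**Proposition 2.** *For each $d$, let $C$ be an individually rational community with $A_C,B_C\ge v/d^2$. Let $m$ be the direction of the barycenter of $\alpha_C$, which is nonzero for large $d$. The following hold uniformly, up to null sets.*

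*(a) Every member lies within angle $\theta+o(1)$ of $m$.*

*(b) The members within angle $\theta-d^{-1/2}$ of $m$ account for a fraction at most $e^{-\Omega(\sqrt d)}$ of $A_C$ and of $B_C$.*

*(c) Every other producer $y$ produces only topics within distance $o(1)$ of $\hat x(y)$.*

The proof is in Appendix C. All these communities have asymptotically the same radius $\theta$, and nearly all their content lies at angle $\varphi+o(1)$ from the center. This is the high-dimensional form of the adaptation towards the center found in [8].

### 6.3 The Size Law

We now define the distributions that appear in the limit. For $\gamma>0$ and a finite measure $\pi$ on $(0,\infty)$ with total mass $|\pi|$, let
$$\Lambda_{\gamma,\pi}(u)=\int b^{-1-\gamma}e^{-u/b}\,\pi(db),\qquad 
J_\gamma(\pi)=\int_0^\infty\big(1-e^{-\Lambda_{\gamma,\pi}(u)}\big)\,du-|\pi| .$$

**Proposition 3.** *The functional $J_\gamma$ has a unique maximizer $\pi_\gamma$. The measure $\mu_\gamma(db)=\pi_\gamma(db)/b$ is a probability measure with mean $T_\gamma=|\pi_\gamma|$, and it has the following properties.*

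*(a) It is carried by infinitely many atoms $1>b_1>b_2>\cdots$, with $b_j\to0$ and $\sup_jb_j/b_{j+1}<\infty$.*

*(b) There is $K_\gamma<\infty$ such that $x^\gamma/K_\gamma\le\mu_\gamma((0,x])\le K_\gamma x^\gamma$ for $0<x\le1$.*

*(c) Every atom has mass at most $32\gamma e^{2+2\gamma}$.*

The proof is in Appendix D. Note that $\mu_\gamma$ depends only on $\gamma$.

### 6.4 Maximal Welfare

Define
$$T=e\,T_s^{\,q}\,T_{1/s}^{\,p},\qquad \ell_1=T/T_s,\qquad \ell_2=T/T_{1/s}.$$

**Proposition 4.** *The maximal welfare is*
$$W_d^*=(T+o(1))\,\frac{\kappa v}{d}.$$

### 6.5 Community Sizes

The next proposition is our main result. Here $\delta_x$ is the unit mass at $x$, and $\Rightarrow$ denotes weak convergence.

**Proposition 5.** *For every asymptotically efficient sequence of Nash equilibria,*
$$\sum_CA_C\,\delta_{B_C/(\ell_1v)}\ \Rightarrow\ \mu_s,\qquad\qquad 
\sum_CB_C\,\delta_{A_C/(\ell_2v)}\ \Rightarrow\ \mu_{1/s}.$$
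*In particular, $\sum_CA_C\to1$ and $\sum_CB_C\to1$.*

Propositions 4 and 5 are proved in Appendix G. The first measure is the distribution of the mass of producers that a random consumer reads. The second is the distribution of the audience of a random producer. By Proposition 3, each concentrates on an infinite discrete set of tiers, and each tier holds a positive share of the population.

A weak limit of measures with at most $k$ atoms has at most $k$ atoms. Applying Proposition 5 along subsequences therefore gives the following.

**Corollary 1.** *For every $k$ there is $\varepsilon>0$ such that, for all large $d$, every Nash equilibrium in which $A_C$ takes at most $k$ distinct values has welfare at most $(1-\varepsilon)W_d^*$.*

### 6.6 Overlap

**Proposition 6.** *Suppose that producers adapt. In every asymptotically efficient sequence of Nash equilibria, the fraction of agents who belong to at least two communities has a positive lower limit.*

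The proof is in Appendix H. There we also show that, without adaptation, some asymptotically efficient structures have no overlap.

### 6.7 Discussion

The hierarchy has a simple explanation. In high dimensions, caps of radius $\theta$ cover the sphere no better than randomly placed caps do. A first tier of communities therefore leaves a positive fraction of the agents outside. Utilities are bilinear, so thinning the population does not change the radius at which a community breaks even. The remaining agents form smaller communities of the same radius. These again leave some agents outside, and the process repeats.

Overlap has a different cause. A producer can compensate for its distance from the center by changing topic, while a consumer cannot. The two sides of the network then have size laws with different exponents, $s$ and $1/s$. No single partition of the agents can realize both.

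When producers are very versatile, $s$ is small. Proposition 3(c) then shows that no tier holds more than a fraction $O(s)$ of the consumers.

## 7 Conclusions

Under Assumptions 1 and 2, efficient information communities in high dimensions form infinitely many tiers of sizes, and they overlap when producers adapt. Neither effect requires a heterogeneous population.

Our results concern a continuum of agents in the limit $d\to\infty$, and we give no rate of convergence. They do not say that small communities are subsets of large ones, or that learning dynamics select efficient equilibria. It would be interesting to know how many tiers appear for a given dimension and a given finite population.

## References

[1] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56:89–113, 2004.

[2] A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior*, 38:201–230, 2002.

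[3] M. Carrington and P. Marbach. Community structures in information networks. In *Game Theory for Networks*, pages 119–127. Springer, 2019.

[4] P. Erdős, L. Few, and C. A. Rogers. The amount of overlapping in partial coverings of space by equal spheres. *Mathematika*, 11:171–184, 1964.

[5] S. Hoehner and G. Kur. On the optimality of random partial sphere coverings in high dimensions. arXiv:2501.10607.

[6] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[7] B. Li, M. Carrington, and P. Marbach. Stable community structures and social exclusion. arXiv:2007.14515.

[8] P. Marbach. Modeling and analysis of information communities. arXiv:1511.08904.

[9] P. Marbach. Community structures in information networks for a discrete agent population. arXiv:2004.05708.

[10] A. Mulgund. Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. arXiv:2607.14087.

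[11] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173:361–400, 2000.

[12] G. Palla, I. Derényi, I. Farkas, and T. Vicsek. Uncovering the overlapping community structure of complex networks in nature and society. *Nature*, 435:814–818, 2005.

[13] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.

[14] J. G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control*, 18:203–219, 1971.

[15] P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 28:139–149, 1982.

[16] W.-X. Zhou, D. Sornette, R. A. Hill, and R. I. M. Dunbar. Discrete hierarchical organization of social group sizes. *Proceedings of the Royal Society B*, 272:439–444, 2005.

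## A The Angles $\theta$ and $\varphi$

For $r\in[0,1]$ and $\psi\in[0,\pi]$, define the continuous function
$$\Phi(r,\psi)=\max_{0\le t\le\psi}g(\psi-t)\,F\big(r\max\{\cos t,0\}\big).$$

**Lemma 1.** *(a) If a vector $u$ of length $r$ makes angle $\psi$ with $y\in S$, then $g(\angle(x,y))F(\langle x,u\rangle)\le\Phi(r,\psi)$ for all $x\in S$.*

*(b) Let $r\le r'$ and $\psi\ge\psi'$, with $(r,\psi)\ne(r',\psi')$. If $\Phi(r,\psi)>g(0)F(0)$, then $\Phi(r,\psi)<\Phi(r',\psi')$.*

*Proof.* For (a), take $t=\min\{\angle(x,u),\psi\}$ and use the triangle inequality.

For (b), let $t$ attain the maximum for $(r,\psi)$. The hypothesis forces $r>0$, $t<\pi/2$ and $g(\psi-t)>0$. For $t'=\min\{t,\psi'\}$ we have $\psi'-t'\le\psi-t$ and $r'\cos t'\ge r\cos t$. At least one of these inequalities is strict. ∎

For $\psi<\pi/2$ we have $\Phi(\cos\psi,\psi)\ge g(0)F(\cos^2\psi)>g(0)F(0)$. Hence $\Phi(\cos\psi,\psi)$ decreases strictly from $g(0)f(0)$ to $g(0)f(\pi/2)$ on $[0,\pi/2]$, and (1) has a unique solution. Lemma 1(b) also gives
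$$\Phi\le c\ \text{ on }[0,\cos\theta]\times[\theta,\pi],\quad\text{with equality only at }(\cos\theta,\theta).\tag{2}$$

We next check the sufficient condition of Section 3.1. The function $r(t)=\arccos(\cos\theta\cos t)$ satisfies $r''=(1-r'^2)\cot r\ge0$ on $[0,\theta]$. So $\log f(r(t))$ is concave, while $\log g(\theta-t)$ is strictly concave where it is finite. The maximizer in (1) is therefore unique.

At $t=0$, the objective either vanishes or has derivative $-g'(\theta)F(\cos\theta)>0$. At $t=\theta$ its derivative is negative, because $g'(0)=0$. Thus $0<\varphi<\theta$.

## B Proof of Proposition 1

Take structures whose welfare tends to $W_d^*$. List the communities of each in decreasing order of $A_C+B_C$, adding empty communities if needed. The $k$-th community has $A_C+B_C\le2/k$, so $|w_C|\le A_CB_C\le1/k^2$.

By compactness and a diagonal argument, we may assume that the two measures of the $k$-th community converge weakly for every $k$. The budget constraints pass to the limit. Each $w_C$ is the integral of a continuous function against $\alpha_C\otimes\beta_C$, so it converges too. By dominated convergence, the limit structure has welfare $W_d^*$.

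With the measures $\beta_C$ fixed,
$$W=\sum_C\int U_C\,d\alpha_C\le\int\max\{0,\sup_CU_C\}\,d\sigma,$$
with equality exactly when almost every consumer plays a best response. Since $\|U_C\|_\infty\le B_C\to0$ along the list, a measurable best response exists. Hence equality holds at a maximizer.

The same argument applies to producers, because each $V_C$ is continuous on the compact set $S\times S$ and $\|V_C\|_\infty\le A_C$. ∎

## C Proof of Proposition 2

### C.1 Coordinates Around a Center

Given $m\in S$, write
$$\theta_z=\angle(z,m),\qquad z=(\cos\theta_z)\,m+z^\perp,\qquad z^\perp=(\sin\theta_z)\,\omega_z,\qquad \xi(z)=\log\frac{\sigma_d(\theta_z)}{v}.$$
Under $\sigma$, the variable $ve^{\xi(z)}$ is uniform on $[0,1]$. It is independent of $\omega_z$, which is uniform on the unit sphere of $m^\perp$.

Since $\sigma_d(r)$ is proportional to $\int_0^r\sin^{d-1}t\,dt$, we have
$$(\log\sigma_d)'(r)=(1+o(1))\,d\cot r\tag{3}$$
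locally uniformly on $(0,\pi/2)$. In particular,
$$\theta_z-\theta=(1+o(1))\frac{\tan\theta}{d}\,(\xi(z)+\chi)\qquad\text{whenever }\theta_z\to\theta.\tag{4}$$

For a community with $A_C,B_C>0$, put $a=A_C/v$ and $b=B_C/v$. The symbol $\mathbb E$ refers to independent samples $z\sim\alpha_C/A_C$ and $(y,x)\sim\beta_C/B_C$.

**Lemma 2.** *For $d\ge3$ and any center $m$, one can couple $z$ with a uniform unit vector $\omega'$ in $m^\perp$ so that*
$$\mathbb E|\omega_z-\omega'|^2\le\frac{4}{d-2}\big(1+\mathbb E|\xi(z)|+|\log a|\big).$$
*The same holds with $y,b$ in place of $z,a$.*

*Proof.* The law of $z$ has density at most $1/(av)$. The measure $Q$ with density $(av)^{-1}(1+e^{\xi}/a)^{-2}$ has mass at most one. So the relative entropy of the law of $z$ with respect to $Q/Q(S)$ is at most
$$2\,\mathbb E\log(1+e^{\xi(z)}/a)\le2\big(1+\mathbb E|\xi(z)|+|\log a|\big).$$
Under $Q/Q(S)$ the direction $\omega_z$ is uniform. The same bound therefore holds for the relative entropy $\mathrm{Ent}$ of the law of $\omega_z$ with respect to the uniform law.

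Talagrand's inequality on $S^{d-1}$ [11] states that there is a coupling with mean squared distance at most $2\,\mathrm{Ent}/(d-2)$. ∎

### C.2 Proof of the Proposition

*Step 1: finding the center.* Fix a small $\varepsilon>0$. The matrix $\mathbb E\,zz^{\mathsf T}$ has trace one, so its eigenvectors with eigenvalue above $\varepsilon$ span a space of dimension at most $1/\varepsilon$. Let $z'$ and $y'$ be the projections of $z$ and $y$ onto this space. Then
$$\mathbb E\langle u,z-z'\rangle^2\le\varepsilon\qquad\text{for every unit vector }u.\tag{5}$$

The points of $S$ whose projection is longer than $\cos\theta+\varepsilon$ are covered by $O_\varepsilon(1)$ caps of radius $\arccos(\cos\theta+\varepsilon/2)$. By (3), these have measure $ve^{-\Omega(d)}$. The densities of $z$ and $y$ are at most $d^2/v$. Letting $\varepsilon\to0$ slowly with $d$, we obtain
$$|y'|,\ |z'|\le\cos\theta+o(1)\qquad\text{with probability }1-o(1).$$

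Let $\psi$ be the angle between $y$ and $z'$, with $\psi=\pi/2$ if $z'=0$. Since $\cos\psi\le|y'|$, we have $\psi\ge\theta-o(1)$ with probability $1-o(1)$. By $w_C\ge0$, (5) and Lemma 1(a),
$$c\le\mathbb E\big[g(\angle(x,y))F(\langle x,z\rangle)\big]\le\mathbb E\,\Phi(|z'|,\psi)+o(1).$$
Now (2) forces $(|z'|,\psi)\to(\cos\theta,\theta)$ in probability. Thus $\langle y',z'\rangle=|z'|\cos\psi\to\cos^2\theta$ in probability, and so $\mathbb E|y'-z'|^2\to0$.

By independence, $\mathbb E|z'-\mathbb Ez'|^2\le\mathbb E|z'-y'|^2\to0$. By (5), $|\mathbb Ez-\mathbb Ez'|\to0$. Hence $|\mathbb Ez|\to\cos\theta$, and with $m=\mathbb Ez/|\mathbb Ez|$,
$$\mathbb E\,F(\langle u,z\rangle)=F(\cos\theta\,\langle u,m\rangle)+o(1)\qquad\text{uniformly in }u\in S.\tag{6}$$
Part (b) follows from (3), since $d^2\sigma_d(\theta-d^{-1/2})/v=e^{-\Omega(\sqrt d)}$.

*Step 2: producers.* By (6) and individual rationality, almost every $(y,x)$ satisfies
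$$g(\angle(x,y))\,F(\cos\theta\cos\theta_x)\ge c-o(1).$$
Lemma 1(a) and (2) give $\theta_y\le\theta+o(1)$.

Take any sequence of such pairs with $\theta_y\to\theta$. Rotate $m,y,x$ into a fixed copy of $S^2$ and pass to a limit point. In the limit $\theta_x\le\theta$, since otherwise the left side is less than $g(0)F(\cos^2\theta)\le c$. Therefore
$$c\le g(\angle(x,y))F(\cos\theta\cos\theta_x)\le g(\theta-\theta_x)F(\cos\theta\cos\theta_x)\le c .$$
Assumption 2 gives $\theta_x=\varphi$. Strict monotonicity of $g$ then gives $\angle(x,y)=\theta-\varphi$. So $x=\hat x(y)$ in the limit, which proves (c).

*Step 3: consumers.* Discard the producers described in (b). For the remaining ones, $|\xi(y)|=o(d)$ and $|\log b|=o(d)$. By Lemma 2, $\omega_y$ is within $o(1)$ in $L^2$ of a uniform unit vector. Since $x^\perp=(\sin\varphi)\,\omega_y+o(1)$, it follows that
$$\sup_{|u|\le1}\mathbb E\langle x^\perp,u\rangle^2\to0.\tag{7}$$
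Consequently $U_C(z)/B_C=g_*F(\cos\varphi\cos\theta_z)-c+o(1)$ uniformly in $z$. As $c=g_*F(\cos\varphi\cos\theta)$, individual rationality gives $\theta_z\le\theta+o(1)$. This completes (a).

The argument applies to every sequence of communities that satisfy the hypotheses, so the error terms are uniform over such communities. ∎

## D Proof of Proposition 3

*Existence and uniqueness.* For fixed $u>0$, the function $b\mapsto b^{-1-\gamma}e^{-u/b}$ is continuous, vanishes at $0$ and at $\infty$, and is $O_\gamma(u^{-1-\gamma})$. Hence
$$J_\gamma(\pi)\le O_\gamma\big(|\pi|^{1/(1+\gamma)}\big)-|\pi|,$$
so maximizing sequences have bounded mass.

Consider a subsequence that converges vaguely on $(0,\infty)$. Along it, $\Lambda_{\gamma,\pi}$ converges pointwise, the integral in $J_\gamma$ converges by dominated convergence, and the mass is lower semicontinuous. So the limit is a maximizer.

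Since $1-e^{-\Lambda}$ is strictly concave in $\Lambda$, all maximizers have the same function $\Lambda_{\gamma,\pi}$. They coincide by uniqueness of Laplace transforms. We have also shown that
$$\text{every maximizing sequence for }J_\gamma\text{ converges vaguely to }\pi_\gamma.\tag{8}$$

*Optimality conditions.* Put
$$n(db)=b^{-1-\gamma}\pi_\gamma(db),\qquad\Lambda=\Lambda_{\gamma,\pi_\gamma},\qquad G_\gamma=e^{-\Lambda},\qquad \widehat G(b)=\int_0^\infty e^{-t}G_\gamma(bt)\,dt .$$
Adding a small mass to $\pi_\gamma$ at $b$ shows that $\widehat G(b)\le b^\gamma$ for all $b>0$. Differentiating $J_\gamma(\lambda\pi_\gamma)$ at $\lambda=1$ gives $\int(b^{-\gamma}\widehat G(b)-1)\,d\pi_\gamma=0$.

So on the support of $\pi_\gamma$, the functions $\widehat G(b)$ and $b^\gamma$ agree, and so do their derivatives. Since $b\widehat G'(b)=\int_0^\infty(t-1)e^{-t}G_\gamma(bt)\,dt$, every $b$ in the support satisfies
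$$\int_0^\infty e^{-t}G_\gamma(bt)\,dt=b^\gamma,\qquad\int_0^\infty te^{-t}G_\gamma(bt)\,dt=(1+\gamma)b^\gamma.\tag{9}$$

Replacing $n$ by its image under $b\mapsto\lambda b$ multiplies the integral in $J_\gamma$ by $\lambda$ and the mass term by $\lambda^{1+\gamma}$. Optimality at $\lambda=1$ gives
$$\max J_\gamma=\gamma T_\gamma.\tag{10}$$

*Discreteness.* Since $G_\gamma(0+)\le\widehat G(b)\le b^\gamma$ for all $b$, we have $G_\gamma(0+)=0$. Hence $n$ has infinite mass. Also $\widehat G<1$, so the support lies in $(0,1)$.

The function $\widehat G(b)=b^{-1}\int_0^\infty e^{-u/b}G_\gamma(u)\,du$ is bounded and real analytic on $(0,\infty)$. Thus the zeros of $\widehat G(b)-b^\gamma$ have no accumulation point in $(0,\infty)$. The support is therefore an infinite sequence that decreases to $0$. By (9),
$$\mu_\gamma((0,\infty))=\int\widehat G\,dn=\int_0^\infty-\Lambda'(u)e^{-\Lambda(u)}\,du=G_\gamma(\infty)-G_\gamma(0+)=1 .$$

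*Upper bounds.* Fix an atom $b$. Let $t$ be a random variable with density $b^{-\gamma}e^{-t}G_\gamma(bt)$, and put $R=2+2\gamma$. By (9), $\Pr(t>R)\le1/2$. Since $G_\gamma$ is increasing, $\Pr(t\le1/4)\le1/4$. So $\mathbb E[te^{-t}]\ge e^{-R}/16$.

Integration by parts gives
$$\gamma=\mathbb E[t-1]=\mathbb E\Big[t\int\frac bx\,e^{-bt/x}\,n(dx)\Big]\ge\tfrac12\,n([b,2b])\,\mathbb E[te^{-t}].$$
Applying this to the smallest atom in $[x,2x]$, if there is one, we obtain
$$n([x,2x])\le32\gamma e^{2+2\gamma}\qquad\text{for all }x>0.\tag{11}$$
Since $\mu_\gamma(db)=b^\gamma n(db)$, this proves (c). Summing over dyadic intervals proves the upper bound in (b).

*Lower bounds.* Let $b'<b$ be any two atoms. By (9), $G_\gamma(b')\le e\,b'^\gamma$. Since $\Pr(t\le R)\ge1/2$, we also have $G_\gamma(Rb)\ge b^\gamma/2$. Hence
$$\gamma\log(b/b')\le\log(2e)+\int\big(e^{-b'/x}-e^{-Rb/x}\big)\,n(dx).$$
The integrand is at most $e^{-b'/x}$ for $x\le b'$, at most $1$ on $(b',b)$, and at most $Rb/x$ for $x\ge b$. By (11),
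$$\gamma\log(b/b')\le n((b',b))+O_\gamma(1).$$

For consecutive atoms this bounds $b/b'$, which completes (a). For any $x\le1$, we can now choose atoms $b'<b\le x$ with $x/b'=O_\gamma(1)$ and with $b/b'$ large enough that $n((b',b))\ge1$. Then $\mu_\gamma((0,x])\ge b'^\gamma$, which completes (b). ∎

## E Welfare of a Single Community

We use the notation of Appendix C.1. Define the normalized welfare $\hat w=d\,w_C/(\kappa v^2)$, so that
$$\frac{\hat w}{ab}=\frac d\kappa\Big(\mathbb E\big[g(\angle(x,y))F(\langle x,z\rangle)\big]-c\Big).$$

Call a sequence of communities with centers $m$ *regular* if the following hold:

- $b\ge d^{-3}$ and $|\mathbb Ez^\perp|=o(1/d)$;
- $\theta_z\to\theta$, $\theta_y\to\theta$ and $|x-\hat x(y)|\to0$, uniformly up to null sets.

**Lemma 3.** *For a regular sequence, let $L=1+\mathbb E|\xi(z)|+\mathbb E|\xi(y)|+|\log a|$. Then*
$$\frac{\hat w}{ab}\le-p\,\mathbb E\xi(z)-q\,\mathbb E\xi(y)+o(L).\tag{12}$$
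*If $x=\hat x(y)$ almost surely, then equality holds.*

*Proof.* Write $\langle x,z\rangle=t_x+D$, where
$$t_x=\cos\theta\cos\theta_x=t_*+o(1),\qquad D=\cos\theta_x(\cos\theta_z-\cos\theta)+\langle x^\perp,z^\perp\rangle .$$
Let $\Delta=\angle(x,y)=\theta-\varphi+o(1)$. We expand $g(\Delta)F(t_x+D)$ in powers of $D$. The definitions in Section 3.2 give
$$\kappa p=g_*F'(t_*)\sin\theta\cos\varphi\tan\theta,\qquad\kappa q=g_*F'(t_*)\cos\theta\sin\varphi\tan\theta .$$

*Order zero.* Since $\theta_x\ge\theta_y-\Delta>0$,
$$\begin{aligned}g(\Delta)F(t_x)&\le g(\Delta)F(\cos\theta\cos(\theta_y-\Delta))\\&=g(\Delta)F(\cos\theta\cos(\theta-\Delta))-\big(g_*F'(t_*)\cos\theta\sin\varphi+o(1)\big)(\theta_y-\theta).\end{aligned}$$
By (1), the first term is at most $c$. Both inequalities are equalities if $x=\hat x(y)$. By (4), this order contributes at most
$$c-\frac{\kappa q}{d}\big(\mathbb E\xi(y)+\chi\big)+o(L/d).\tag{13}$$

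*Order one.* By independence, (4) and $|\mathbb Ez^\perp|=o(1/d)$,
$$\mathbb E\big[g(\Delta)F'(t_x)D\big]=-\frac{\kappa p}{d}\big(\mathbb E\xi(z)+\chi\big)+o(L/d).\tag{14}$$

*Order two.* Take $\omega'$ from Lemma 2, with $(z,\omega')$ independent of $(y,x)$. Put $D'=\sin\theta_z\,\langle x^\perp,\omega'\rangle$. Since $\omega'$ is uniform and $\theta_z\to\theta$ uniformly,
$$\mathbb ED'^2=\frac{\sin^2\theta\sin^2\varphi+o(1)}{d},\qquad\mathbb ED'^4=O(d^{-2}).$$

The proof of (7) applies to any regular sequence. Also $\mathbb E(\theta_z-\theta)^2=o(1)\,\mathbb E|\theta_z-\theta|=o(L/d)$ by (4). Therefore
$$\mathbb E(D-D')^2\le2\,\mathbb E(\theta_z-\theta)^2+o(1)\,\mathbb E|\omega_z-\omega'|^2=o(L/d).$$
It follows that $\mathbb ED^2=\sin^2\theta\sin^2\varphi/d+o(L/d)$. Moreover, for each fixed $\eta>0$,
$$\mathbb E\big[D^2;|D|>\eta\big]\le4\,\mathbb E(D-D')^2+16\eta^{-2}\,\mathbb ED'^4=o(L/d).$$

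The function $F$ is bounded, and it is twice continuously differentiable near $t_*$. So for large $d$,
$$\big|F(t_x+D)-F(t_x)-F'(t_x)D-\tfrac12F''(t_*)D^2\big|\le\varepsilon_\eta D^2+O_\eta(1)\,D^2\mathbf 1_{\{|D|>\eta\}},$$
where $\varepsilon_\eta\to0$ as $\eta\to0$. The terms beyond order one thus contribute
$$\frac{g_*F''(t_*)\sin^2\theta\sin^2\varphi}{2d}+o(L/d)=\frac{\kappa\chi}{d}+o(L/d).\tag{15}$$

Add (13)–(15). The terms in $\chi$ cancel because $p+q=1$. ∎

**Lemma 4.** *Fix $\delta\in(0,1)$. The following hold uniformly over individually rational communities.*

*(a) If $\min\{a,b\}<\delta$, then $\hat w\le(a+b)\big(K\delta\log(e/\delta)+o(1)\big)$, where $K$ does not depend on $\delta$.*

*(b) If $\min\{a,b\}\ge\delta$, then $a,b=O_\delta(1)$. With the center from Proposition 2,*
$$\hat w\le ab\big(-p\,\mathbb E\xi(z)-q\,\mathbb E\xi(y)+o(1)\big).$$

*Proof.* If $\min\{a,b\}<d^{-2}$, then $\hat w\le d\,ab/\kappa\le(a+b)/(\kappa d)$. Otherwise Proposition 2 applies. The density bounds give
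$$\Pr(\xi(z)\le r)\le e^r/a,\qquad\Pr(\xi(y)\le r)\le e^r/b.\tag{16}$$

Delete the members described in Proposition 2(b). Before deletion $\mathbb Ez^\perp=0$, so the remaining community is regular. Deletion changes $\hat w/(ab)$ by at most $d\,e^{-\Omega(\sqrt d)}$. The deleted members have $\xi\le-\Omega(\sqrt d)$, so by (16) the expectations of $\xi$ and $|\xi|$ change by $o(L)$. Hence (12) holds for the original community.

Let $P=\mathbb E\xi^+(z)+\mathbb E\xi^+(y)$ and $N=1+\log^+(1/\min\{a,b\})$. By (16),
$$\mathbb E\xi^-(z),\ \mathbb E\xi^-(y)\le N,\qquad\log a,\ \log b\le1+P .$$
Thus $L=O(N+P)$. Since $q\le p$, inequality (12) gives, for large $d$,
$$0\le\frac{\hat w}{ab}\le O(N)-\frac{qP}{2}.$$

Part (a) follows from $ab\le(a+b)\min\{a,b\}$. In case (b), the same inequality gives $P=O_\delta(1)$. Then $a$, $b$ and $L$ are bounded, and (12) gives the claim. ∎

## F Covering by Caps

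We first prove a Gaussian estimate and then transfer it to the sphere.

**Lemma 5.** *For every $\varepsilon\in(0,1)$ there is $u_0$ with the following property. If $X_1,\dots,X_k$ are jointly Gaussian standard normal variables and all $u_i\ge u_0$, then*
$$\Pr(X_i\le u_i\text{ for all }i)\ge e^{-\lambda}-\varepsilon,\qquad\text{where }\lambda=\sum_i\Pr(X_i>u_i).$$

*Proof.* We may assume $\lambda\le\log(1/\varepsilon)$ and $u_0\ge1$. Let $p_i=\Pr(X_i>u_i)$, and let $r_{ij}$ be the correlations. Put $X_i^t=\sqrt{1-t}\,X_i+\sqrt t\,Z_i$, where the $Z_i$ are new independent standard normal variables. Let $Q(t)=\Pr(X_i^t\le u_i\text{ for all }i)$.

By Plackett's formula [13], the derivative of such a probability with respect to the $(i,j)$ correlation lies between $0$ and the bivariate density at $(u_i,u_j)$. Let $\phi$ be the standard normal density. For correlation $r\le0$, the bivariate density is at most $\phi(u_i)\phi(u_j)e^{-|r|u_iu_j}$. This holds because $w^{-1/2}e^{-M/(2w)}$ increases in $w\in(0,1]$ when $M\ge1$.

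Also $\phi(u_i)\le2u_ip_i$. So for $0<t\le1/2$,
$$Q'(t)\le\sum_{i<j:\ r_{ij}<0}4p_ip_j\,|r_{ij}|u_iu_j\,e^{-|r_{ij}|u_iu_j/2}\le2\lambda^2 .$$
Fix $t>0$, depending only on $\varepsilon$, so small that $Q(0)\ge Q(t)-\varepsilon/2$.

Given $X$, the events $\{X_i^t>u_i\}$ are independent. Let $P_i$ be their conditional probabilities. Since $\prod_i(1-P_i)\ge e^{-\sum_iP_i}-\sum_iP_i^2$, Jensen's inequality gives
$$Q(t)\ge e^{-\lambda}-\sum_i\mathbb EP_i^2 .$$
Here $\mathbb EP_i^2$ is the probability that two standard normal variables with correlation $1-t$ both exceed $u_i$. Considering their sum bounds it by $\Pr\big(X_i>u_i\sqrt{2/(2-t)}\big)$. This is $o(p_i)$ as $u_i\to\infty$, so a large $u_0$ makes the last sum at most $\varepsilon/2$. ∎

**Lemma 6.** *For each $d$, consider finitely many caps whose radii are $\theta+o(1)$ uniformly and whose measures sum to $\Lambda_d$. Their union has measure at most $1-e^{-\Lambda_d}+o(1)$.*

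*Proof.* Passing to subsequences, we may assume that $\Lambda_d$ is bounded. Let cap $i$ have center $m_i$ and radius $\theta_i$. Fix a large constant $H$ and put $h=H\tan\theta/d$.

Choose $x_0$ uniformly on $S$ and a standard Gaussian vector $Z$ in $x_0^\perp$. Set
$$x_1=(x_0+hZ)/N,\qquad N=\sqrt{1+h^2|Z|^2}.$$
The law of $(x_0,x_1)$ is invariant under orthogonal maps. So $x_1$ is uniform and the pair is exchangeable.

Cap $i$ is the set where $\eta_i(x)=(\cos\theta_i-\langle m_i,x\rangle)/(h\sin\theta_i)$ is nonpositive. We have the identity
$$N\eta_i(x_1)=\eta_i(x_0)+\frac{(N-1)\cot\theta_i}{h}-\frac{\langle m_i,Z\rangle}{\sin\theta_i}.$$
The event $\mathcal E=\{\,||Z|^2-d|\le d^{2/3}\}$ has probability $1-o(1)$ given $x_0$. If $|\eta_i(x_0)|\le H$, then on $\mathcal E$ the identity reads
$$(1+o(1))\,\eta_i(x_1)=\eta_i(x_0)+H/2-(1+o(1))X_i+o(1).\tag{17}$$
Given $x_0$, the $X_i$ are jointly Gaussian standard normal variables. The error terms are uniform.

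Let $I=\{i:0\le\eta_i(x_0)\le H\}$. We first show that caps outside $I$ contribute little. The density of $\langle m_i,x_1\rangle$ is proportional to $(1-t^2)^{(d-2)/2}$. So, given that $x_1$ lies in cap $i$, the variable $-\eta_i(x_1)$ is stochastically dominated by an exponential variable of rate $(d-2)h\cot\theta_i=H+o(1)$. It exceeds $1$ with probability at most $e^{-H}+o(1)$.

Applying (17) with $x_0$ and $x_1$ exchanged now gives
$$\Pr(i\notin I\mid x_1\in\text{cap }i)\le\varepsilon_H+o(1),\tag{18}$$
where $\varepsilon_H$ denotes a quantity that tends to $0$ as $H\to\infty$.

Next condition on $x_0$. By (17), for $i\in I$ there are thresholds $u_i=\eta_i(x_0)+H/2-o(1)$ such that, on $\mathcal E$,
$$X_i>u_i+o(1)\ \Longrightarrow\ x_1\in\text{cap }i\ \Longrightarrow\ X_i>u_i .$$
These thresholds are at most $3H/2$. Hence
$$\Pr(X_i>u_i\mid x_0)\le(1+o(1))\Pr(x_1\in\text{cap }i\mid x_0).$$
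So $\lambda(x_0)=\sum_{i\in I}\Pr(X_i>u_i\mid x_0)$ has mean at most $\Lambda_d+o(1)$.

The thresholds are also at least $H/2-o(1)$. By Lemma 5 and Jensen's inequality, $x_1$ avoids all caps in $I$ with probability at least $e^{-\Lambda_d}-\varepsilon_H-o(1)$. By (18), it lies in some other cap with probability at most $\Lambda_d(\varepsilon_H+o(1))$. Let $d\to\infty$ and then $H\to\infty$. ∎

## G Proof of Propositions 4 and 5

Write $\widehat W=dW/(\kappa v)=v\sum_C\hat w_C$. To a pair $(a,b)$ of positive numbers we associate $\tau_1$ and $\tau_2$, defined by
$$e^{\tau_1}=a\,(b/\ell_1)^{-s},\qquad e^{\tau_2}=b\,(a/\ell_2)^{-1/s}.$$
Since $ps=q$ and $\ell_1^q\ell_2^p=e$, every pair $(a,b)$ satisfies
$$p\tau_1+q\tau_2=1.\tag{19}$$
This identity is what separates the consumer problem from the producer problem.

Given also a center $m$, define the *scores*
$$h_1(z)=b\,(\tau_1-\xi(z)),\qquad h_2(y)=a\,(\tau_2-\xi(y)).$$

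### G.1 Upper Bound

Consider a sequence of Nash equilibria, and fix $\delta\in(0,1)$. Since $v\sum_C(a+b)\le2$, Lemma 4(a) shows that the communities with $\min\{a,b\}<\delta$ contribute at most $2K\delta\log(e/\delta)+o(1)$ to $\widehat W$.

Let $\sum'$ run over the other communities. For each of them, Lemma 4(b) and (19) give
$$v\hat w_C\le p\int h_1\,d\alpha_C+q\int h_2\,d\bar\beta_C-(1-o(1))\,vab .\tag{20}$$
Define the measures
$$\pi^{(1)}=\frac v{\ell_1}{\sum}'ab\,\delta_{b/\ell_1},\qquad\pi^{(2)}=\frac v{\ell_2}{\sum}'ab\,\delta_{a/\ell_2}.$$
They satisfy $\ell_1|\pi^{(1)}|=\ell_2|\pi^{(2)}|=v\sum'ab=O_\delta(1)$.

For fixed $u>0$, the set $\{h_1>\ell_1u\}$ is a cap of measure $v\,e^{\tau_1-\ell_1u/b}$. Its radius is therefore $\theta+o(1)$, uniformly. The measures of these caps sum to exactly $\Lambda_{s,\pi^{(1)}}(u)$. This sum is at most $Me^{-u/M}$ for a constant $M=M(\delta)$.

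The budget constraint, Lemma 6 and dominated convergence give
$$\begin{aligned}{\sum}'\int h_1\,d\alpha_C&\le\ell_1\int_0^\infty\sigma\Big({\bigcup}'\{h_1>\ell_1u\}\Big)\,du\\&\le\ell_1\big(J_s(\pi^{(1)})+|\pi^{(1)}|\big)+o(1).\end{aligned}$$
The same bound holds for producers, with $h_2$, $\ell_2$, $\pi^{(2)}$ and $1/s$.

Sum (20), and let $\delta\to0$ slowly with $d$. The mass terms cancel, leaving
$$\widehat W\le p\,\ell_1J_s(\pi^{(1)})+q\,\ell_2J_{1/s}(\pi^{(2)})+o(1).\tag{21}$$
By (10), the right side is at most $psT+qT/s+o(1)=T+o(1)$. Together with Proposition 1, this proves the upper bound in Proposition 4.

### G.2 Lower Bound

*Construction.* A *type* is a pair $k=(a,b)$ such that $b/\ell_1$ is an atom of $\pi_s$ and $a/\ell_2$ is an atom of $\pi_{1/s}$. Define $\nu_k$ by
$$\nu_k\,ab=T\cdot\frac{\pi_s(\{b/\ell_1\})}{T_s}\cdot\frac{\pi_{1/s}(\{a/\ell_2\})}{T_{1/s}} .$$
Then $\sum_k\nu_k\,ab=T$. Summing over one coordinate at a time gives
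$$\sum_k\nu_ke^{\tau_1-\ell_1u/b}=\Lambda_{s,\pi_s}(u),\qquad\sum_k\nu_ke^{\tau_2-\ell_2u/a}=\Lambda_{1/s,\pi_{1/s}}(u).\tag{22}$$

Fix a finite set $\mathcal K$ of types. For each $k\in\mathcal K$, place centers of type $k$ according to an independent Poisson process of intensity $\nu_k\sigma/v$. Each center carries the scores of its type. Agents are assigned as follows.

- An agent consumes at the center with the largest score $h_1$, provided that this score is positive.
- An agent $y$ produces $\hat x(y)$ at the center with the largest score $h_2$, provided that this score is positive.
- In either role, the agent stays idle if $\xi<-\sqrt d$ with respect to the winning center.

Almost surely, ties occur only on a null set. All members of a community lie at angle $\theta+o(1)$ from its center.

*One community.* Add a center $m$ of type $k\in\mathcal K$ to the process, and let $(\alpha,\beta)$ be its community. An agent with $\xi(z)=\tau_1-t\ge-\sqrt d$ and $t>0$ consumes there with probability $G^{\mathcal K}(tb/\ell_1)$. Here $-\log G^{\mathcal K}$ is the first sum in (22), restricted to $\mathcal K$.

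We claim that for every function $\psi$ with $|\psi|\le d$,
$$\operatorname{Var}\Big(\frac1v\int\psi\,d\alpha\Big)\le e^{-\Omega(d)}.\tag{23}$$
All potential members lie in a cap of measure $O(v)$ around $m$. Whether $z$ joins depends only on the Poisson points in a cap $D_z$ around $z$, of measure $O(v)$ and radius $\theta+o(1)$.

If $\angle(z,z')\ge\theta/2$, then $D_z\cap D_{z'}$ lies in a cap of radius $\theta-\Omega(1)$ around the midpoint of $z$ and $z'$. By (3), it contains a Poisson point with probability $e^{-\Omega(d)}$. Deleting the points in this intersection makes the two membership events independent. Their covariance is therefore at most $e^{-\Omega(d)}$ in absolute value.

For each $z$, the points $z'$ with $\angle(z,z')<\theta/2$ have measure $ve^{-\Omega(d)}$. Integrating over $z$ and $z'$ proves (23).

Apply (23) to the constant $1$, to $\tau_1-\xi$ on the set of potential members, and to the coordinates of $z^\perp$. The integrals of these coordinates have mean zero by symmetry. Since $\sigma(\xi\in dr)=ve^r\,dr$, we obtain, in probability,
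$$\frac{\alpha(S)}v\to e^{\tau_1}\int_0^\infty e^{-t}G^{\mathcal K}(tb/\ell_1)\,dt,$$
$$\frac1v\int(\tau_1-\xi)\,d\alpha\to e^{\tau_1}\int_0^\infty te^{-t}G^{\mathcal K}(tb/\ell_1)\,dt,$$
and $d\,|\mathbb Ez^\perp|\to0$. The analogous limits hold for producers.

So, on events of probability $1-o(1)$, the community is regular and $L$ is bounded. By the equality case of Lemma 3, its normalized welfare converges in probability to a constant $\hat w_{k,\mathcal K}$.

*Passing to all types.* As $\mathcal K$ increases to the set of all types, $G^{\mathcal K}$ decreases to $G_s$. By (9), the limiting normalized consumer mass tends to $e^{\tau_1}(b/\ell_1)^s=a$, and the limiting mean of $\tau_1-\xi(z)$ tends to $1+s$. For producers, the corresponding values are $b$ and $1+1/s$. By (19),
$$\hat w_{k,\mathcal K}\to ab\big(p(1+s-\tau_1)+q(1+1/s-\tau_2)\big)=ab .$$

Dissolve all communities with negative welfare. The Mecke formula [6] says that the expected sum over the points of a Poisson process equals the integral, against the intensity, of the expected value at an added point. The resulting structure therefore has expected normalized welfare at least
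$$\sum_{k\in\mathcal K}\nu_k\max\{\hat w_{k,\mathcal K},0\}-o(1).$$
Let $d\to\infty$, and then let $\mathcal K$ increase. By Fatou's lemma,
$$\liminf_{d\to\infty}\frac{d\,W_d^*}{\kappa v}\ge\sum_k\nu_k\,ab=T .$$
This completes the proof of Proposition 4. ∎

### G.3 Proof of Proposition 5

For an asymptotically efficient sequence of equilibria, $\widehat W\to T$. By (21), $\pi^{(1)}$ and $\pi^{(2)}$ are then maximizing sequences for $J_s$ and $J_{1/s}$. By (8), they converge vaguely to $\pi_s$ and $\pi_{1/s}$. Hence
$${\sum}'A_C\,\delta_{B_C/(\ell_1v)}=\frac{\pi^{(1)}(dx)}{x}\ \longrightarrow\ \mu_s\qquad\text{vaguely on }(0,\infty).$$

The limit is a probability measure and $\sum_CA_C\le1$. So the convergence is weak, and the communities omitted from $\sum'$ have total consumer mass $o(1)$. The same argument applies to $\pi^{(2)}$. ∎

## H Proof of Proposition 6

Suppose that, along a subsequence, the agents who belong to two or more communities have measure $o(1)$. Every other agent $y$ satisfies
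$$\sum_C|\alpha_C(y)-\bar\beta_C(y)|\le\Big(1-\sum_C\alpha_C(y)\Big)+\Big(1-\sum_C\bar\beta_C(y)\Big),$$
and the left side is at most $2$ for all agents. By Proposition 5, the integral of the right side tends to $0$. Hence $\sum_C|A_C-B_C|\to0$.

In particular, the communities in which one of $A_C,B_C$ exceeds twice the other have total consumer and producer mass $o(1)$. So for every $x>0$,
$$\sum_{C:\ B_C<xv}A_C\le2\sum_{C:\ A_C\le2xv}B_C+o(1).$$
By Proposition 5, this gives
$$\mu_s\big((0,x/\ell_1)\big)\le2\,\mu_{1/s}\big((0,2x/\ell_2]\big).$$
By Proposition 3(b), it follows that $x^s=O(x^{1/s})$ as $x\to0$. This is impossible when $s<1$. ∎

**Remark.** Appendix G.2 uses only the two marginals of the weights $\nu_k\,ab$. If $s=1$, these marginals coincide, so all weight can be placed on types with $a=b$. Then $h_1=h_2$, and each participating agent consumes and produces in the same community. Letting $\mathcal K$ grow slowly with $d$ gives asymptotically efficient structures without overlap. We do not claim that these particular structures are exact equilibria.
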